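\documentclass[11pt,centertags]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Assumption}{Assumptions on the Rows}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[The Circular Law without Anti-concentration]{The Circular Law for Intra-row Dependence without Anti-concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

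\begin{abstract}
Let $A_n$ be an $n\times n$ random matrix in which the one-dimensional marginals of each row, conditioned on the other rows, have uniformly bounded moments of some order $q>2$. We show that this upper bound alone justifies Girko's Hermitization: if the singular value distributions of the scalar shifts of $A_n/\sqrt n$ converge in probability to deterministic limits, then so does the eigenvalue distribution. For $q>4$ the same holds for almost sure convergence. No density, small-ball estimate or lower bound on the covariance is assumed. Under the same moment bound we deduce the circular law for independent rows whose off-diagonal quadratic forms are small, provided the row and column norms are asymptotically $\sqrt n$. In particular, the small-ball hypothesis can be deleted from the circular law of Connell and Patel.
\end{abstract}

\maketitle

\section{Introduction}

The circular law is the basic universality theorem for non-Hermitian random matrices. After the work of Girko \cite{Girko} and Bai \cite{Bai}, it was proved for i.i.d.\ entries of finite variance by Tao and Vu \cite{TV}; see \cite{BC} for a survey. The usual proof has two parts. One finds the limiting singular value distribution of each scalar shift of the matrix, and one shows that the smallest singular values are not too small. The first part tolerates a great deal of dependence inside the rows \cite{PP,BZ,Yaskov}. The second is normally obtained from anti-concentration, which is much harder to come by without independence.

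Anti-concentration has been established for log-concave rows \cite{Ada11,Ada13}, for unconditional log-concave matrices \cite{AC}, and for sign vectors with a prescribed sum \cite{NV}. Alt and Kr\"uger \cite{AK} treat decaying correlations under a lower bound on the covariance and a conditional density assumption. For independent entries, degenerate variance profiles are understood as well. Cook \cite{Cook} bounded the least singular value of a scalar shift for every bounded profile, and limiting spectra were obtained under admissibility assumptions in \cite{CHNR}. Recently Han and Song \cite{HS} handled general profiles, including sparse ones, for entry laws satisfying a Dini-type anti-concentration condition.

Connell and Patel \cite{CP} state the almost sure circular law for independent rows under three assumptions A1--A3, recalled below, and a fourth, geometric one. The fourth is a small-ball estimate, at every scale, for the distance from a row to subspaces spanned by other rows. We show that it is unnecessary. In fact the second part of the usual proof needs only an \emph{upper} bound on the size of the rows, and it does not need the rows to be independent.

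Write $X_1,\dots,X_n$ for the rows of the $n\times n$ complex matrix $A_n=(x_{ij})$, and $\F_i$ for the $\sigma$-field generated by the rows other than $X_i$. Let $\mu_n$ be the empirical distribution of the eigenvalues of $A_n/\sqrt n$, and $\nu_{n,z}$ that of the singular values of $A_n/\sqrt n-z$. All the $A_n$ are defined on one probability space.

\begin{Assumption}\leavevmode
\begin{enumerate}
\item[(B1)] There are $q>2$ and $K\ge1$ such that, for all $n$, $i$ and unit vectors $v\in\C^n$,
\[
\E\big[\,|X_iv|^q\mid\F_i\,\big]\le K^q\quad\text{almost surely.}
\]
\item[(B2)] With the supremum over deterministic $Q$ having zero diagonal and $\norm Q\le1$,
\[
\frac1n\sum_i\sup_Q\E\Big|\frac1nX_iQX_i^*\Big|\to0 .
\]
\item[(B3)] For every $\eps>0$,
\[
\frac1n\sum_i\P\Big(\Big|\frac1n\sum_j|x_{ij}|^2-1\Big|\ge\eps\Big)
+\frac1n\sum_j\P\Big(\Big|\frac1n\sum_i|x_{ij}|^2-1\Big|\ge\eps\Big)\to0 .
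\]
\end{enumerate}
\end{Assumption}

Our main theorem uses only the first of these.

\begin{theorem}\label{thm:main}
Assume B1. Suppose that, for almost every $z\in\C$, $\nu_{n,z}$ converges weakly in probability to a deterministic probability measure $\nu_z$. Then $\mu_n$ converges weakly in probability to the probability measure $\mu$ determined by
\begin{equation}\label{eq:pot}
\int\log|z-w|\,d\mu(w)=\int\log s\,d\nu_z(s)\qquad\text{for almost every }z.
\end{equation}
If $q>4$ and, for almost every $z$, $\nu_{n,z}\to\nu_z$ almost surely, then $\mu_n\to\mu$ almost surely.
\end{theorem}

The rows may be discrete, may have different laws, and may be confined to subspaces of any dimension. They may also depend on one another. For example, B1 holds when $x_{ij}=\pm a_{ij}$ with uniformly bounded, arbitrarily dependent $a_{ij}$ and independent uniform signs that are independent of the $a_{ij}$.

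\begin{theorem}\label{thm:circ}
If the rows of $A_n$ are independent and satisfy B1--B3, then $\mu_n$ converges weakly in probability to the uniform distribution on the unit disk. If $q>4$, the convergence is almost sure.
\end{theorem}

Assumption A3 of \cite{CP} is B3, and the other two are as follows.
\begin{enumerate}
\item[(A1)] Each moment of $|x_{ij}|$ is bounded uniformly in $n,i,j$.
\item[(A2)] For each $k$, the sum of $|\E[x_{i_1j_1}\cdots x_{i_{2k}j_{2k}}]|$, over the $2k$-tuples of positions in which some position occurs exactly once, is $o(n^{k+1})$.
\end{enumerate}
We read A2 with absolute values, which is what permits discarding parts of the sum as in \cite{CP}. For complex entries any of the factors may be conjugated. The martingale-type condition of \cite{Ada11} makes this sum vanish.

\begin{corollary}\label{cor:main}
Let the rows of $A_n$ be independent.
\begin{enumerate}
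\item[(a)] Under A1--A3 alone, the circular law holds almost surely.
\item[(b)] Assume B1 and the weak concentration of quadratic forms
\[
\frac1n\sum_i\sup_{\norm Q\le1}\E\min\Big(1,\frac1n\big|X_iQX_i^*-\tr Q\big|\Big)\to0 .
\]
Then the circular law holds in probability, and almost surely if $q>4$.
\end{enumerate}
\end{corollary}

The condition in (b) is of the type used by Yaskov \cite{Yaskov} for the Mar\v{c}enko--Pastur law, and no rate is required in it. For instance, the circular law holds almost surely for independent rows of $6$-wise independent uniform signs.

\begin{remark}
In Theorem \ref{thm:circ} the constant $K$ cannot be replaced by any sequence tending to infinity. Let $W\to\infty$ with $n/W\to\infty$ arbitrarily slowly. Take independent $x_{ij}=\pm\sqrt{n/W}$ for $0<j-i\le W$, and $x_{ij}=0$ otherwise. Then B2 and B3 hold, and B1 holds with $K=O(\sqrt{n/W})$, but $A_n$ is nilpotent. Our results do not cover $q=2$, nor sparse ensembles such as those of \cite{RT,HS}.
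\end{remark}

The idea of the proof is this. Put $M=A_n/\sqrt n$. If the $b$-th row of $M-z$ is nearly a combination of the others, then $(Mv)_b\approx zv_b$ for every unit vector $v$ which those other rows nearly annihilate. By B1 the left side is of order $n^{-1/2}$, so no such $v$ can have a much larger $b$-th coordinate. We may therefore discard every index at which such a vector can be large, without destroying the near dependence, and then repeat. We show that each round discards a fixed proportion of all the indices, which cannot go on. The use of a scalar shift in place of a lower bound on the variances is in the spirit of \cite{Cook}, although the method there is different.

\section{Least Singular Values}\label{sec:sing}

Throughout this section we assume B1 only. Let $Y_a=X_a/\sqrt n$ be the rows of $M$, let $\sigma_1\ge\dots\ge\sigma_n$ denote singular values, and let $P_J$ be the projection onto the coordinates in $J\subset[n]$. An event is \emph{likely} if it fails with probability at most $n^{1-q/2+o(1)}$. We always take $n$ large.

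\begin{theorem}\label{thm:sing}
For almost every $z$ there is $C=C(z,K,q)$ for which it is likely that
\[
\sigma_{n-h+1}(M-z)\ge\exp\Big(-C\log^3\frac{2n}{h}-\frac{Cn}{h\log^2n}\Big)\qquad\text{for all }1\le h\le n .
\]
\end{theorem}

By passing to regular conditional distributions, B1 extends to $\F_i$-measurable $v$. We use the following form of Chernoff's bound. If $Z_a\in[0,\Gamma]$ is a function of the $a$-th row and $\E[Z_a\mid\F_a]\le u$ for each $a$, then
\begin{equation}\label{eq:chern}
\P\Big(\sum_aZ_a>2nu+s\Big)\le e^{-s/\Gamma}.
\end{equation}
This follows from $\E[e^{Z_a/\Gamma}\mid\F_a]\le e^{2u/\Gamma}$ by successive conditioning.

Put $\xi_a=(\frac1n\sum_j|x_{aj}|^q)^{1/q}$, so that $\norm{Y_a}\le\xi_a$ and $\E[\xi_a^q\mid\F_a]\le K^q$. It is likely that all $\xi_a\le\sqrt n/\log n$. Applying \eqref{eq:chern} to $\min(\norm{Y_a}^2,n/\log^2n)$, it is likely that
\begin{equation}\label{eq:HS}
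\norm M_{\HS}^2\le3K^2n .
\end{equation}

We also use three standard facts. A matrix $X$ has at most $\norm X_{\HS}^2/s^2$ singular values above $s$. Next, $\sigma_{j+k+1}(X+X')\le\sigma_{j+1}(X)+\sigma_{k+1}(X')$. Finally, $\sigma_{j+k+1}(XX')\le\sigma_{j+1}(X)\sigma_{k+1}(X')$.

\subsection{Small Sets of Rows}

The first step says that a small set of rows, however it is chosen, cannot support many large eigenvalues. Put $L=\lfloor(\log\log n)^2\rfloor$.

\begin{proposition}\label{prop:powers}
For each $\eps\in(0,1)$ there is $\gamma=\gamma(\eps,K,q)>0$ such that the following is likely. For all $J\subset[n]$ with $|J|\le\gamma n$ and all $1\le p\le L$, the matrix $(P_JM)^p$ has at most $\eps^pn$ singular values above $\eps^p$.
\end{proposition}

The proof shows that only tree-like terms contribute to $\norm{(P_JM)^p}_{\HS}^2$, as in freeness over the diagonal \cite{ACDGM}. Uniformity in $J$ comes from a version of Maurey's empirical method \cite{Pisier}.

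\begin{proof}
Put $\Lambda=e^{L^2}$, $\beta=\lceil e^{\sqrt{\log n}}\rceil$ and $\alpha=(q-2)/(4q)$. Then
\[
\Lambda^{L^{O(1)}}=\beta^{o(1)},\qquad \beta^{O(L)}=n^{o(1)} .
\]
Replace by zero each row with $\xi_a>\Lambda$. By \eqref{eq:chern} it is likely that at most $n/\Lambda$ rows change. This alters $(P_JM)^p$ by a matrix of rank at most $pn/\Lambda\le\eps^pn/2$. For the rest of the proof $M$ denotes the truncated matrix, and it suffices to show that
\begin{equation}\label{eq:goal}
\norm{(P_JM)^p}_{\HS}^2\le\eps^{3p}n/2 .
\end{equation}

Following \cite{AW}, apply the Golden--Thompson inequality one row at a time, with $\exp(\Lambda^{-2}Y_a^*Y_a)\preceq I+2\Lambda^{-2}Y_a^*Y_a$. This gives $\E\tr\exp(\Lambda^{-2}M^*M)\le ne^{2K^2}$. Hence it is likely that $\norm M\le\Lambda\log n\le\Lambda^2$.

\smallskip\noindent\emph{Step 1: samples.}
Partition $[n]$ into $\lceil n/\beta\rceil$ blocks of size at most $\beta$. A \emph{sample} is a diagonal matrix with at most one nonzero entry in each block $I$, this entry being $2|I|$ times a fourth root of unity. There are at most $\exp(2n\beta^{-1}\log\beta)$ samples, each of norm at most $2\beta$.

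Every diagonal contraction $D$ is the mean of a random sample $\tilde D$. Indeed, independently in each block $I$, pick $j\in I$ uniformly and place there $|I|\zeta$, where $\zeta\in\{0,\pm2,\pm2\sqrt{-1}\}$ has mean $D_{jj}$. If $D\ge0$, take $\zeta\in\{0,2\}$. For a row vector $x$ and a column vector $y$,
\begin{equation}\label{eq:var}
\E|x(\tilde D-D)y|^2\le4\beta\norm x_\infty^2\norm y^2 .
\end{equation}

A \emph{word} is an expression $\omega=D_1N_1\cdots D_lN_l$ with $0\le l\le2L$, where the $D_j$ are diagonal matrices and each $N_j$ is one of the symbols $N,N^*$. Let $M^{(a)}$ be $M$ with row $a$ replaced by zero, and let $\omega^{(a)}$ be the value of $\omega$ at $N=M^{(a)}$.

\smallskip\noindent\emph{Step 2: sampled words.}
Put $k=\lceil n\beta^{-1/2}\rceil$. We claim it is likely that, for every word whose $D_j$ are samples,
\begin{equation}\label{eq:flat}
\norm{Y_a\omega^{(a)}}_\infty\le n^{-\alpha}\quad\text{for all but at most $5k$ indices $a$.}
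\end{equation}
Fix such a word and let $I_0$ be the union of the supports of its samples, so $|I_0|\le k$. Let $x_j$ be the $j$-th column of its value at $N=M$. This vector involves only the rows in $I_0$, and also row $j$ if $\omega$ ends in $N^*$. For $a\notin I_0$ we have $\omega^{(a)}e_j=x_j$, except that $\omega^{(a)}e_a=0$ if $\omega$ ends in $N^*$. When $\norm M\le\Lambda^2$, all $\norm{x_j}\le\Gamma:=(2\beta\Lambda^2)^{2L}=n^{o(1)}$.

If \eqref{eq:flat} fails, there are $4k$ indices $a\notin I_0$, each with some $j(a)$ such that $|Y_ax_{j(a)}|>n^{-\alpha}$. Here $x_{j(a)}$ does not involve row $a$, and it involves at most one row outside $I_0$. By choosing a random half of these indices, we find a set $F$ of $k$ of them such that no $x_{j(a)}$ with $a\in F$ involves a row in $F$.

For a fixed $F$, consider those $x_j$ which involve no row in $F$ and have norm at most $\Gamma$. By B1 and successive conditioning, the probability that every $a\in F$ has $|Y_ax_j|>n^{-\alpha}$ for one of them is at most
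\[
\big(n(K\Gamma n^{\alpha-1/2})^q\big)^k=n^{-(q\alpha-o(1))k}.
\]
There are $n^{o(k)}$ sets $F$ and $e^{o(k)}$ words, so the claim follows.

\smallskip\noindent\emph{Step 3: arbitrary words.}
Fix $M$ satisfying \eqref{eq:flat} and $\norm M\le\Lambda^2$. We claim that, uniformly over words whose $D_j$ are contractions,
\begin{equation}\label{eq:loops}
\sum_a|Y_a\omega^{(a)}e_a|\le n\beta^{-1/2+o(1)} .
\end{equation}
Let $f_j(a)$ be $Y_a\omega^{(a)}e_a$ with $D_1,\dots,D_j$ replaced by independent random samples. Call $a$ \emph{$j$-flat} if the inequality in \eqref{eq:flat} holds for $a$ and the word $\tilde D_1N_1\cdots\tilde D_jN_j$. Given the first $j$ samples, \eqref{eq:var} shows that $\E|f_{j+1}(a)-f_j(a)|^2\le n^{-2\alpha+o(1)}$ for $j$-flat $a$. So there is a realization of the samples with at most $n^{1-\alpha+o(1)}$ pairs $(a,j)$ for which $a$ is $j$-flat and $|f_{j+1}(a)-f_j(a)|>n^{-\alpha/2}$.

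Set aside these $a$, and the at most $5k(2L+1)$ indices which fail to be $j$-flat for some $j\le l$. For each of them $|f_0(a)|\le\Lambda^{4L+1}$. For every other index $|f_l(a)|\le n^{-\alpha}$, and hence $|f_0(a)|\le(2L+1)n^{-\alpha/2}$. This proves \eqref{eq:loops}.

\smallskip\noindent\emph{Step 4: reduction to paths.}
Let $T=P_JM$, with rows $T_a$. For a given $a$ write $\hat T=P_JM^{(a)}$, so that $T=\hat T+e_aT_a$. Expanding at the first occurrence of row $a$ gives
\[
T^{*k}=\hat T^{*k}+\sum_{s<k}\hat T^{*s}T_a^*e_a^*T^{*(k-1-s)},\qquad
T^{l-1}e_a=\sum_{t<l}\hat T^te_a\,(T^{l-1-t})_{aa}.
\]
Let $w$ be diagonal, $1\le l\le L$ and $0\le k\le l$. Insert the first identity into
\[
\tr(wT^{*k}T^l)=\sum_aT_awT^{*k}T^{l-1}e_a ,
\]
and the second into the resulting term with $\hat T^{*k}$. The sums $\sum_a|T_aw\hat T^{*k}\hat T^te_a|$ are controlled by \eqref{eq:loops}. Therefore
\begin{equation}\label{eq:rec}
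\tr(wT^{*k}T^l)=\sum_{s<k}\tr\big(w_sT^{*(k-1-s)}T^{l-1}\big)+O\big(\norm w\,n\beta^{-1/2+o(1)}\big),
\end{equation}
where $w_s$ is diagonal with entries $T_aw\hat T^{*s}T_a^*$ and $\norm{w_s}\le\Lambda^{2L+2}\norm w$.

Iterating \eqref{eq:rec} at most $L$ times multiplies the error by at most $(2L\Lambda^{2L+2})^L=\beta^{o(1)}$. By induction on $l$, the left side is therefore of the size of the error whenever $k<l$. When $k=l$, only the term $s=0$ remains. Consequently
\begin{equation}\label{eq:paths}
\norm{T^p}_{\HS}^2=\tr g_p+O(n\beta^{-1/2+o(1)}),
\end{equation}
where the diagonal matrices $g_l$ are given by $g_0=I$ and $(g_{l+1})_{aa}=T_ag_lT_a^*$. Note that $0\le g_l\le\Lambda^{2l}$.

\smallskip\noindent\emph{Step 5: counting paths.}
Let $g$ be a nonzero, nonnegative sample. Put $\bar g=\frac1n\tr g\le2$ and $Z_a=Y_agY_a^*$. The inequalities of H\"older and Minkowski give
\[
Z_a\le2\Lambda^2\beta^{2/q},\qquad \E[Z_a^{q/2}\mid\F_a]\le(K^2\bar g)^{q/2}.
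\]
With $u=K^2\bar g\gamma^{-2/q}$, the conditional mean of $Z_a1_{\{Z_a>u\}}$ is at most $K^2\bar g\gamma^{1-2/q}$. Apply \eqref{eq:chern} to these variables with $s=n\beta^{-\alpha}$. The failure probability is $\exp(-n\beta^{-1+3\alpha-o(1)})$, which permits a union bound over all samples. So it is likely that, for all nonnegative samples $g$ and all $|J|\le\gamma n$,
\[
\sum_{a\in J}Y_agY_a^*\le3K^2\gamma^{1-2/q}\tr g+n\beta^{-\alpha}.
\]
Taking means extends this inequality to every diagonal $0\le g\le I$. Choose $\gamma$ so that $3K^2\gamma^{1-2/q}=\eps^3/4$. Then $\tr g_p\le(\eps^3/4)^pn+n\beta^{-\alpha+o(1)}$, and \eqref{eq:goal} follows from \eqref{eq:paths}.
\end{proof}

\subsection{Discarding Rows}

From now on $M$ is again the untruncated matrix. Fix $r\in(0,\frac12]$ and let $2r\le|z|\le1/r$. Take $\gamma$ from Proposition \ref{prop:powers} with $\eps=r/4$, and put $R=\lceil1/\gamma\rceil$. Let $p_0$ be a large integer depending on $K$ and $r$. For $1\le h\le n$ define
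\begin{gather*}
d=\max(h,n/\log^3n),\qquad m=\lceil d/h\rceil,\qquad p=p_0+\lceil2\log_2(n/d)\rceil,\qquad \tau=e^{-p^3},\\
\rho=n^{-q-7},\qquad H=\tau^{-1}(n/\rho)^{m-1},\qquad \theta_t=H^{-100^{R+1-t}}\quad(0\le t\le R+1),\qquad\eta=\theta_0 .
\end{gather*}
Thus $\theta_t=\theta_{t+1}^{100}$, and
\begin{equation}\label{eq:param}
p\le L,\qquad\tau=n^{-o(1)},\qquad hm\ge2^{-p/2}n,\qquad H\ge\max(m,\,n/h,\,1/\tau).
\end{equation}
In particular $H\ge e^{p_0^3}$ is as large as we wish. Our aim is to show that $\sigma_{n-h+1}(M-z)>\eta$.

When $h$ is small we need several nearby shifts. Put $z_i=z+(i-1)\rho$ and $B_i=M-z_i$ for $1\le i\le m$, and let
\[
\Pi^i=\eta^2(B_iB_i^*+\eta^2)^{-1}.
\]
This is a smoothed projection onto the approximate linear relations among the rows of $B_i$. We have $0\preceq\Pi^i\preceq I$ and $\norm{\Pi^iB_i}\le\eta$. Call $z$ \emph{regular} if $\frac12\le\Pi^i_{bb}/\Pi^1_{bb}\le2$ for all $b$ and $i$.

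\begin{lemma}\label{lem:reg}
For almost every $z$ in the annulus, it is likely that $z$ is regular for every $h$.
\end{lemma}

\begin{proof}
Fix $M$, $h$ and $\operatorname{Im}z$. By Cramer's rule, the $\Pi^1_{bb}$ are ratios of positive polynomials in $\operatorname{Re}z$ of degree at most $2n$, with a common denominator. These polynomials have at most $4n^2$ roots in all. Suppose $\operatorname{Re}z$ is at distance at least $100n^2\rho$ from all the roots. Then moving it by at most $n\rho$ changes each linear factor by a relative amount at most $1/(100n)$, so $z$ is regular. The remaining values of $\operatorname{Re}z$ have measure at most $800n^4\rho$.

Let $\pi_n(z)$ be the probability that $z$ fails to be regular for some $h$. Its integral over the annulus is $O(n^5\rho)=O(n^{-q-2})$. Hence $\sum_nn^q\pi_n(z)<\infty$ for almost every $z$.
\end{proof}

\begin{definition}
Let $S\subset\Omega\subset[n]$, $0\le t<R$ and $\lambda>0$. An \emph{$(S,\Omega,t,\lambda)$-witness} is a tuple $(v_1,\dots,v_m)$ of vectors in $\C^n$ with $\norm{\sum_iv_i}\le1$ such that, for each $i$,
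\[
\norm{v_i}\le H,\qquad\norm{P_SB_iv_i}+\theta_t^{1/4}\norm{P_\Omega B_iv_i}\le\lambda\theta_t^{1/6}.
\]
It \emph{frees} the index $b$ if $|\sum_iz_i(v_i)_b|\ge\tau$. Put $S_0^\Omega(\lambda)=\Omega$, and obtain $S_{t+1}^\Omega(\lambda)$ from $S_t^\Omega(\lambda)$ by discarding every index freed by some $(S_t^\Omega(\lambda),\Omega,t,\lambda)$-witness.
\end{definition}

The sets $S_t^\Omega(\lambda)$ depend only on the rows in $\Omega$. By induction on $t$, they increase with $\Omega$ and decrease with $\lambda$. We write $S_t(\lambda)$ when $\Omega=[n]$, and $S_t^b(\lambda)$ when $\Omega=\Omega_b:=[n]\setminus\{b\}$. Put $\lambda_t=\theta_{t+1}^{-3}$, so that $\lambda_0>\dots>\lambda_R>1$.

For $b\in[n]$ and $t<R$, suppose that some $(S_t^b(\lambda_{t+1}),\Omega_b,t,\lambda_{t+1})$-witness frees $b$. Choose one in an $\F_b$-measurable way, which is possible since the conditions are semialgebraic, and put $x_{b,t}=\sum_iv_i$. If there is none, put $x_{b,t}=0$. By B1, the event
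\begin{equation}\label{eq:E}
|Y_bx_{b,t}|<\tau/2\qquad\text{for all $b$ and $t$}
\end{equation}
fails with probability at most $nR\,(2K/(\tau\sqrt n))^q$. It is therefore likely, uniformly in $h$. The remaining two lemmas are deterministic.

\begin{lemma}[The relations survive]\label{lem:survive}
If $z$ is regular and \eqref{eq:E} holds, then for all $t\le R$ and $i\le m$,
\[
\sum_{a\notin S_t(\lambda_t)}\Pi^i_{aa}\le n\theta_t .
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. Assume the bound up to some $t<R$. For $s\le t$ write $S_s=S_s(\lambda_t)$. Since $S_s\supset S_s(\lambda_s)$, we have $\sum_{a\notin S_s}\Pi^i_{aa}\le n\theta_s$. Call $b$ \emph{protected} if $b\in S_t$ and, for all $i\le m$ and $s\le t$,
\[
\Pi^i_{bb}\ge\theta_{t+1}^2,\qquad\sum_{a\notin S_s}|\Pi^i_{ba}|^2\le\theta_s^{1/2}.
\]
Because $(\Pi^i)^2\preceq\Pi^i$, the second condition fails for at most $mn\sum_{s\le t}\theta_s^{1/2}\le2Hn\theta_t^{1/2}$ indices $b$. If the first fails for one $i$, then by regularity $\Pi^i_{bb}\le4\theta_{t+1}^2$ for every $i$. So the sum of $\Pi^i_{bb}$ over unprotected $b$ is at most
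\[
n\big(\theta_t+2H\theta_t^{1/2}+4\theta_{t+1}^2\big)\le n\theta_{t+1}.
\]
It remains to show that every protected $b$ lies in $S_{t+1}(\lambda_{t+1})$.

Let $s\le t$ and $v\in\C^n$. In the $b$-th coordinate of $\Pi^iB_iv$, separate the term $a=b$, the other $a\in S_s$, and the $a\notin S_s$. This gives
\[
\theta_{t+1}^2|(B_iv)_b|\le\eta\norm v+\norm{P_{S_s\setminus\{b\}}B_iv}+\theta_s^{1/4}\norm{P_{\Omega_b}B_iv}.
\]
Now let $(v_i)$ be an $(S',\Omega_b,s,\lambda_{t+1})$-witness with $S'\supset S_s\setminus\{b\}$. Since $\eta H\le\theta_s^{1/6}$, we obtain
\begin{equation}\label{eq:rowb}
|(B_iv_i)_b|\le2\theta_{t+1}^{-2}\lambda_{t+1}\theta_s^{1/6}.
\end{equation}
As $5\theta_{t+1}^{-2}\lambda_{t+1}\le\lambda_t$, the tuple $(v_i)$ is also an $(S_s,[n],s,\lambda_t)$-witness. Thus, as long as $S_s^b(\lambda_{t+1})\supset S_s\setminus\{b\}$, every index discarded from $S_s^b(\lambda_{t+1})$ is also absent from $S_{s+1}(\lambda_t)$. Induction on $s$ gives
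\[
S_t^b(\lambda_{t+1})\supset S_t\setminus\{b\}.
\]

We have $b\in S_t\subset S_t(\lambda_{t+1})$. Suppose $b\notin S_{t+1}(\lambda_{t+1})$. Then some $(S_t(\lambda_{t+1}),[n],t,\lambda_{t+1})$-witness frees $b$. By monotonicity it is also an $(S_t^b(\lambda_{t+1}),\Omega_b,t,\lambda_{t+1})$-witness. Hence $x_{b,t}=\sum_iv_i$ for a witness $(v_i)$ of the latter kind which frees $b$. The inclusion just proved allows us to apply \eqref{eq:rowb} to it with $s=t$, so
\[
\Big|Y_bx_{b,t}-\sum_iz_i(v_i)_b\Big|\le m\lambda_t\theta_t^{1/6}\le H\theta_t^{1/8}\le\tau/2 .
\]
Therefore $|Y_bx_{b,t}|\ge\tau/2$, contrary to \eqref{eq:E}.
\end{proof}

\begin{lemma}[Each round discards many indices]\label{lem:many}
Assume \eqref{eq:HS} and the conclusion of Proposition \ref{prop:powers}. Suppose that $z$ is regular and $\sigma_{n-h+1}(M-z)\le\eta$. Let $t<R$, and let $S$ satisfy $\sum_{a\notin S}\Pi^i_{aa}\le n\theta_t$ for all $i$. Then more than $\gamma n$ elements of $S$ are freed by $(S,[n],t,1)$-witnesses.
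\end{lemma}

\begin{proof}
Write $\theta=\theta_t\le H^{-10^4}$. Constants $C$ depend only on $K$ and $r$. We have $\norm{B_i}_{\HS}^2\le Cn$, and $n/H^2\le h/H$ by \eqref{eq:param}.

\smallskip\noindent\emph{Approximate eigenvectors on $S$.}
Since $\tr\Pi^1\ge h/2$, regularity gives $\tr\Pi^i\ge h/4$. Let $U$ be the span of the left singular vectors of $B_i$ with singular value at most $H\eta$. Then $\dim U\ge h/4-n/H^2$, and the orthogonal projection onto $U$ satisfies $P_U\preceq2H^2\Pi^i$. Hence $\norm{P_{S^c}P_U}_{\HS}^2\le2H^2n\theta$. On a subspace of $U$ of codimension at most $Cn/H^2$ we thus have
\[
\norm{P_{S^c}u}\le H^2\theta^{1/2}\norm u,\qquad\norm{B_i^*P_{S^c}u}\le H\norm{P_{S^c}u}.
\]
On this subspace $\norm{P_Su}\ge\norm u/2$, and
\[
\norm{B_i^*P_Su}\le(H\eta+H^3\theta^{1/2})\norm u\le\theta^{2/5}\norm{P_Su}.
\]
So the principal submatrix of $B_i$ on $S$ has at least $h/4-Cn/H^2$ singular values not exceeding $\theta^{2/5}$. Pass to its right singular vectors and give up another $Cn/H^2$ dimensions. We obtain $V_i\subset\C^S$ with $\dim V_i\ge h/8$ and
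\begin{equation}\label{eq:Vi}
\norm{P_SB_iv}\le\theta^{2/5}\norm v,\qquad\norm{B_iv}\le H\norm v\qquad(v\in V_i).
\end{equation}

\smallskip\noindent\emph{An approximately invariant subspace.}
Let $v_l\in V_l$ for each $l$, and choose $i$ maximizing $\norm{v_i}$. Let $M_S$ be the principal submatrix of $M$ on $S$, and apply $\prod_{l\ne i}(M_S-z_l)$ to $\sum_lv_l$. The factors commute and have norm at most $n$, and $|z_i-z_l|\ge\rho$. So \eqref{eq:Vi} gives
\[
\Big\lVert\sum_lv_l\Big\rVert\ge\big((\rho/n)^{m-1}-2m\theta^{2/5}\big)\norm{v_i}\ge\norm{v_i}/H .
\]
Thus the sum $W=V_1+\dots+V_m$ is direct, and
\begin{equation}\label{eq:dimW}
d_W:=\dim W\ge hm/8\ge2^{-p/2}n/8 .
\end{equation}
Moreover, the components of any unit vector of $W$ form an $(S,[n],t,1)$-witness, because $H(\theta^{2/5}+H\theta^{1/4})\le\theta^{1/6}$.

Define $Z$ to be multiplication by $z_i$ on $V_i$, and zero on $W^\perp$. With $P_W$ the orthogonal projection onto $W$,
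\[
\norm{Z-P_SMP_W}\le mH\theta^{2/5}\le\tau .
\]
In particular $\norm Z_{\HS}^2\le Cn$. Let $J$ index the rows of $Z$ of norm at least $\tau$. Then $J\subset S$, and every element of $J$ is freed by a witness. It suffices to show that $|J|>\gamma n$.

\smallskip\noindent\emph{The set $J$ is large.}
Suppose $|J|\le\gamma n$, and put $T=P_JM$ and $E=Z-TP_W$. Every row of $E$ has norm at most $\tau$. Since $Z=P_WZ$,
\[
Z^p=T^pP_W+\sum_{l=0}^{p-1}T^lEZ^{p-1-l}.
\]
Each of $T$, $Z$ and $E/\tau$ has at most $C16^{-p}n$ singular values above $4^p$. So the last sum has at most $Cp^216^{-p}n$ singular values above $p4^{p^2}\tau$, and $p4^{p^2}\tau\le(r/4)^p$ when $p_0$ is large. By Proposition \ref{prop:powers}, $T^p$ has at most $4^{-p}n$ singular values above $(r/4)^p$. Hence $Z^p$ has at most $k:=\lceil2^{-p}n\rceil$ singular values above $(r/2)^p$. Note that $k\le2^{1-p}n\le d_W$.

By Horn's inequality and the inequality of arithmetic and geometric means,
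\[
\prod_{j\le k}\sigma_j(Z^p)\le\prod_{j\le k}\sigma_j(Z)^p\le(Cn/k)^{pk/2}\le(C2^p)^{pk/2}.
\]
The eigenvalues of $Z$ on $W$ have modulus at least $r$. Taking the $p$-th root of $|\det(Z^p|_W)|$, we get
\[
r^{d_W}\le(C2^p)^{k/2}(r/2)^{d_W-k}.
\]
For large $p_0$ this implies $d_W\le pk\le p2^{1-p}n$, which contradicts \eqref{eq:dimW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
Countably many annuli cover $\C\setminus\{0\}$, so we may fix $r$ and a point $z$ as in Lemma \ref{lem:reg}. It is likely that \eqref{eq:HS} and the conclusion of Proposition \ref{prop:powers} hold, that $z$ is regular, and that \eqref{eq:E} holds for every $h\le n$ which is a power of two.

Suppose that $\sigma_{n-h+1}(M-z)\le\eta$ for such an $h$. Since $S_t(\lambda_R)\supset S_t(\lambda_t)$, Lemma \ref{lem:survive} shows that Lemma \ref{lem:many} applies to $S=S_t(\lambda_R)$ for each $t<R$. As $\lambda_R\ge1$, each of the $R$ rounds discards more than $\gamma n$ indices. This is impossible because $R\gamma\ge1$. Hence
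\[
\log\frac1{\sigma_{n-h+1}(M-z)}<100^{R+1}\Big(p^3+(m-1)\log\frac n\rho\Big)\le C\log^3\frac{2n}h+\frac{Cn}{h\log^2n}.
\]
For general $h$, round down to a power of two.
\end{proof}

\section{Generalized Mar\v{c}enko-Pastur}

We turn to the singular value distribution. Let $\nu_z^\circ$ be the limit of $\nu_{n,z}$ for i.i.d.\ standard complex Gaussian entries. It is compactly supported, its moments are the limits of the expected moments, and it satisfies \eqref{eq:pot} with $\mu$ uniform on the unit disk; see \cite{BC}. The following variant of \cite[Theorem 2.4]{Ada11} and of the corresponding theorem in \cite{CP} uses standard arguments.

\begin{theorem}\label{thm:MP}
If the rows are independent and satisfy B1--B3, then for every $z$ the measure $\nu_{n,z}$ converges weakly to $\nu_z^\circ$ almost surely.
\end{theorem}

Fix $z$ and $t>0$, and put $f(M)=\frac1n\tr\big((M-z)^*(M-z)+t\big)^{-1}$. Let $G$ be the corresponding inverse with row $a$ of $M-z$ deleted, and put $y=Y_a-ze_a^*$. Then
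\begin{equation}\label{eq:SM}
nf(M)=\tr G-\frac{yG^2y^*}{1+yGy^*},
\end{equation}
and the fraction lies in $[0,1/t]$. So changing one row changes $f$ by at most $1/(nt)$. By McDiarmid's inequality and the Borel--Cantelli lemma, $f(M)-\E f(M)\to0$ almost surely. It therefore suffices to prove that, for each $t>0$,
\begin{equation}\label{eq:Ef}
\E f(M)\to\int\frac{d\nu_z^\circ(s)}{s^2+t}.
\end{equation}

\subsection{Gaussian Rows}

Put $k_{aj}=|x_{aj}|^2/n$ and $\kappa_a=\max_jk_{aj}\le n^{2/q-1}\xi_a^2$. Let $M'$ have entries $\sqrt{k_{aj}}\,g_{aj}$, where the $g_{aj}$ are i.i.d.\ standard complex Gaussians independent of $M$.

\begin{lemma}\label{lem:swap}
$\E f(M)-\E f(M')\to0$.
\end{lemma}

\begin{proof}
Replace the rows $Y_a$ of $M$ by the rows $Y_a'$ of $M'$ one at a time, and put $y'=Y_a'-ze_a^*$. By \eqref{eq:SM}, the $a$-th step changes $nf$ by at most
\[
|yG^2y^*-y'G^2y'^*|+t^{-1}|yGy^*-y'Gy'^*|,
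\]
where $G$ is independent of $(y,y')$ and $\norm G\le1/t$.

For a fixed Hermitian $Q$ with $\norm Q\le1$, we compare both $yQy^*$ and $y'Qy'^*$ in $L^1$ with
\[
\sum_jk_{aj}Q_{jj}+|z|^2Q_{aa}.
\]
For $y$ the error is at most $2\delta_a+2|z|Kn^{-1/2}$, where $\delta_a$ is the supremum in B2. For $y'$, condition on $Y_a$. The variance of $Y_a'QY_a'^*$ is at most $\kappa_a\norm{Y_a}^2$, and the mean of $|Y_a'Qe_a|^2$ is at most $\kappa_a$. So the error is $O(n^{1/q-1/2})$. Averaging over $a$ and using B2 proves the lemma.
\end{proof}

\subsection{Trees}

We compute the moments of $M'$ by the usual expansion for a variance profile \cite{Shl}.

\begin{proof}[Proof of Theorem \ref{thm:MP}]
Let $r_a$ and $c_j$ be the row and column sums of $(k_{aj})$. They are bounded in $L^{q/2}$, so B3 gives
\begin{equation}\label{eq:ds}
\frac1n\sum_a|r_a-1|+\frac1n\sum_j|c_j-1|\to0\quad\text{in probability.}
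\end{equation}
Set to zero the rows with $r_a>2$ or $\kappa_a>n^{1/q-1/2}$, and the columns with $c_j>2$. In probability there are $o(n)$ of these, so the rank inequality shows that $f(M')$ changes by $o(1)$. By H\"older's inequality the entries $k_{aj}$ removed have total sum $o(n)$ in probability, so \eqref{eq:ds} persists. Since $f$ is bounded, we may pass to subsequences and condition on $M$. We may thus assume that $(k_{aj})$ is deterministic, satisfies \eqref{eq:ds}, has row and column sums at most $2$, and has $\max k_{aj}\to0$.

By Wick's formula, the expected normalized trace of a monomial in $M'$ and $M'^*$ is a finite sum over pairings. Each pairing determines a connected directed multigraph, with one edge per pair, and contributes
\[
\frac1n\sum_{\phi}\ \prod_{\text{edges }u\to v}k_{\phi(u)\phi(v)},
\]
where $\phi$ ranges over all maps from the vertices to $[n]$.

If the graph is a tree, remove its leaves one at a time. Each removal produces a row or column sum, which by \eqref{eq:ds} can be replaced by $1$ with error $o(1)$. The contribution therefore tends to $1$. Otherwise, bound the edges outside a spanning tree by $\max k_{aj}$, and the contribution tends to $0$.

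These limits are the same as for the constant profile $k_{aj}=1/n$. Since $\nu_z^\circ$ is compactly supported, the method of moments gives \eqref{eq:Ef} for $M'$. Lemma \ref{lem:swap} gives it for $M$.
\end{proof}

\section{Proof of the Circular Law}

We use Girko's Hermitization in the following form.

\begin{lemma}[{\cite[Lemma 4.3]{BC}}]\label{lem:herm}
Let $(\nu_z)$ be deterministic probability measures on $[0,\infty)$. Suppose that for almost every $z$, almost surely, $\nu_{n,z}\to\nu_z$ weakly and $\log$ is uniformly integrable with respect to $(\nu_{n,z})_n$. Then there is a probability measure $\mu$ satisfying \eqref{eq:pot}, and $\mu_n\to\mu$ weakly almost surely. If both hypotheses hold in probability, so does the conclusion.
\end{lemma}

Uniform integrability in probability means that, for every $\eps>0$,
\[
\lim_{T\to\infty}\sup_n\P\Big(\int_{\{|\log s|>T\}}|\log s|\,d\nu_{n,z}(s)>\eps\Big)=0 .
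\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $z$ as in Theorem \ref{thm:sing}. By Fubini's theorem we may also assume that $z$ is almost surely not an eigenvalue of any $A_n/\sqrt n$, so that finitely many $n$ do not affect uniform integrability.

Work on the event where \eqref{eq:HS} and the bound of Theorem \ref{thm:sing} hold. The first bounds the second moment of $\nu_{n,z}$, which takes care of large $s$. The second gives, for $0<\delta<\frac12$,
\[
\frac1n\sum_{h\le\delta n}\log_+\frac1{\sigma_{n-h+1}(M-z)}\le C'\delta\log^3\frac2\delta+\frac{C'}{\log n}.
\]
It also shows that all the other singular values are at least $\exp(-C\log^3(2/\delta)-C/\delta)$.

The event fails with probability at most $n^{1-q/2+o(1)}$. This tends to zero for $q>2$, and is summable for $q>4$. Letting $\delta\to0$, we see that $\log$ is uniformly integrable in probability, and almost surely when $q>4$. Lemma \ref{lem:herm} completes the proof.
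\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circ}]
Combine Theorems \ref{thm:main} and \ref{thm:MP}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) Fix $k$, and let $\Sigma_i$ be the part of the sum in A2 in which all $2k$ positions lie in row $i$. Put $\Theta_i=\sum_{i'\ne i}\sum_j|x_{i'j}|^2$. By A3, $\E\Theta_i\ge n^2/4$ for all $i$ when $n$ is large.

By independence of the rows, $\Sigma_i\,\E\Theta_i^{k+1}$ is part of the sum in A2 with $2k+1$ in place of $k$. It is therefore $o(n^{2k+2})$, uniformly in $i$. Jensen's inequality now gives $\max_i\Sigma_i\to0$.

Expand $\E|X_iv|^{2k}$ for a unit vector $v$. The terms in which some index occurs exactly once contribute at most $\Sigma_i$. The others contribute $O_k(1)$, by A1 and the bound $\sum_j|v_j|^l\le1$ for $l\ge2$. So B1 holds for every $q$.

Similarly, take $k=2$ and let $Q$ have zero diagonal and norm at most one. Then
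\[
\E|X_iQX_i^*|^2\le\Sigma_i+O(\norm Q_{\HS}^2)=O(n),
\]
which gives B2. Theorem \ref{thm:circ} applies.

(b) By B1 the variables $X_iQX_i^*/n$ are bounded in $L^{q/2}$, so the hypothesis remains true without the truncation at $1$. This gives B2, and the choice $Q=I$ gives the row half of B3.

For the columns, put $c_j=\frac1n\sum_i|x_{ij}|^2$ and let $Q$ be diagonal with entries $\operatorname{sign}(\E c_j-1)$. Then
\[
\frac1n\sum_j|\E c_j-1|=\frac1{n^2}\sum_i\E\big(X_iQX_i^*-\tr Q\big)\to0 .
\]
Finally, $\max_j\E|c_j-\E c_j|\to0$ by the weak law of large numbers for independent variables bounded in $L^{q/2}$. So B3 holds, and Theorem \ref{thm:circ} applies.
\end{proof}

\end{document}
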